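# Consensus of second-order uncertain multiagent systems with private, possibly nonconvex, velocity constraints and no communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus of second-order agents in $\mathbb R^d$ with bounded inputs, matched uncertainties of known size, and private compact velocity sets. No velocity is known in advance to be admissible for all agents, and no messages are exchanged. Each agent has a clock and measures its own velocity and one weighted sum of relative positions. The graph is directed, time-varying and uniformly jointly strongly connected. For convex sets with nonempty interior, one deterministic controller achieves consensus whenever the interiors have a common point. Otherwise even a centralized controller fails from some initial states. For nonconvex sets whose points are joined by paths of bounded length, a randomized controller achieves consensus almost surely whenever the interiors have a common point, and consensus is impossible if the sets have none. Identical deterministic controllers without a common compass can fail on such sets. The constraints hold at all times, and the errors decay polynomially.

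**Keywords:** consensus, multiagent system, velocity constraints, uncertain dynamics, switching directed graphs.

## 1. Introduction

Vehicles that travel together must settle on a velocity that all of them can sustain. If all of them can stop, zero will do. It will not do for a highway platoon or a group of fixed-wing aircraft, whose members have different positive minimum speeds. The admissible common velocities then form a set that no member knows, and for aircraft this set is not convex.

Double-integrator consensus with bounded inputs was studied in [1,2], and velocity bounds were added in [3]. Nonconvex velocity sets and switching graphs were treated in [4,5], where the sets contain the origin and the agents come to rest. Wang, Zuo and Wang [6] handled velocity bounds, input bounds and uncertain dynamics together, without neighboring velocities. Their agents are scalar and their directed graph is fixed. Their velocity interval may exclude zero, but it is common to all agents, and its midpoint is built into every controller. Wang and Zuo [7] later allowed different asymmetric bounds under a directed graph.

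A point in an intersection of private convex sets can be found by projected or interval consensus [8–10], and such schemes have been coupled with constrained tracking on switching networks [11]. They rely on access to the neighbors' current estimates. The compositional design of [12] accommodates saturation and switching, and uses additional signaling. Oscillators with private frequency ranges can agree on a frequency from phase differences alone when the graph is fixed and undirected [13]. To our knowledge, it has remained unknown whether position sensing suffices to find a common admissible velocity on switching directed graphs, even for convex sets.

We show that it does, for the agents of [6] in any dimension, on uniformly jointly strongly connected graphs with bounded weights and bounded measurement delays.

1. For compact convex sets with nonempty interior, a deterministic controller succeeds exactly when a centralized controller can succeed from all initial states (Theorem 1). From an initial spread $D$, it reaches any fixed accuracy in time $O(D^{1+3\beta})$, where $\beta\in(0,1/3]$ is a design parameter. Any controller needs time of order $D$.
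2. For compact nonconvex sets whose points are joined by paths of bounded length, a randomized controller succeeds almost surely if the interiors have a common point (Theorem 2). This settles solvability except when the sets merely touch. Randomization cannot be dropped for identical agents without a common compass (Proposition 2).
3. For convex sets, convergence extends to graphs with a closed group of roots, provided every agent admits the velocities interior to all the roots' sets (Theorem 3). Without strong connectivity, some extra condition of this kind is unavoidable (Proposition 3).

The main idea is to make each agent's private velocity estimate equal, up to $O(1/t)$, to its average velocity since the start. Relative positions divided by the elapsed time then reveal differences between the estimates, so the motion itself carries what would otherwise be transmitted.

Several ingredients are borrowed. The separation into a reference velocity and a robust tracking loop follows [6], and the loop is an integral sliding mode [14]. The projected dynamics have the form used in [15]. Redrawing a decision after a failed local test is an idea from regret testing [16] and decentralized constraint satisfaction [17].

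*Notation:* $\|\cdot\|$ is the Euclidean norm, $B(z,\varrho)$ is a closed ball, and $P_W$ is the projection onto a closed convex set $W$. We write $\lfloor\xi\rceil^\beta=\|\xi\|^{\beta-1}\xi$, with $\lfloor0\rceil^\beta=0$. For $0<\beta\le1$,
$$\|\lfloor\xi\rceil^\beta-\lfloor\xi'\rceil^\beta\|\le2\|\xi-\xi'\|^\beta. \tag{1}$$
The set $\mathrm{Sgn}(\xi)$ is $\{\xi/\|\xi\|\}$ for $\xi\ne0$ and $B(0,1)$ for $\xi=0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Problem formulation and preliminaries

### 2.1 Graph theory

The weights $a_{ij}(t)\in[0,\bar a]$, $i,j=1,\dots,n$, are measurable functions of time. For $y=(y_1,\dots,y_n)$, put $(\mathcal Ly)_i=\sum_ja_{ij}(t)(y_i-y_j)$.

Fix $T,\mu>0$. As in [18], the joint graph $\mathcal G(t)$ has an edge $(j,i)$ if $\int_t^{t+T}a_{ij}\ge\mu$. A node is a *root* if it has a directed path to every other node in $\mathcal G(t)$ for every $t\ge0$. If a nonempty set $Z$ of nodes omits a root, then
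$$\int_t^{t+T}a_Z\ge\mu\quad\text{for all }t\ge0,\qquad\text{where } a_Z=\sum_{i\in Z,\ j\notin Z}a_{ij}. \tag{2}$$

### 2.2 Problem formulation

The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=b_i(t)u_i+\tau_i(t),\qquad x_i,v_i,u_i\in\mathbb R^d, \tag{3}$$
and must satisfy
$$v_i(t)\in V_i,\qquad\|u_i(t)\|\le\bar u_i\qquad(t\ge0). \tag{4}$$
Each $V_i$ is compact, has nonempty interior and contains $v_i(0)$. We fix $\bar v$ such that all $V_i\subset B(0,\bar v)$.

Agent $i$ measures $v_i$ and
$$\eta_i(t)=\sum_ja_{ij}(t)\,(x_i-x_j)\big(t-h_{ij}(t)\big),$$
where the delays $0\le h_{ij}(t)\le\min\{t,\bar h\}$ are measurable. It has a clock $\theta_i(t)=t+\theta_i(0)$ with an arbitrary offset $\theta_i(0)\ge3$. It knows $V_i$ and $\bar u_i$. It does not know $n$, the weights, the delays, their bounds, or the other agents' data. *Consensus* means that $x_i(t)-x_j(t)\to0$ for all $i,j$.

**Assumption 1.** The functions $b_i$ and $\tau_i$ are measurable and bounded. Agent $i$ knows constants $\underline b_i$ and $\bar\tau_i$ with $b_i(t)\ge\underline b_i>0$, $\|\tau_i(t)\|\le\bar\tau_i$ and $\alpha_i:=\underline b_i\bar u_i-\bar\tau_i>0$.

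**Assumption 2.** The graph $\mathcal G(t)$ is strongly connected for every $t\ge0$.

### 2.3 A contraction lemma

Fix $\beta\in(0,1/3]$ and put $\gamma(t)=1/(t\sqrt{\ln t})$. The next lemma shows that a consensus flow of homogeneity degree $\beta$ contracts to the level $f$ of its perturbations.

**Lemma 1.** *For each $\Lambda\ge1$ there is $K\ge3$, depending only on $n,d,\beta,\Lambda,\bar a,\mu,T$, with the following property. Let $S$ be a set of roots that contains node $1$. Let $t_*\ge K$ and $f(t)=Ft^{-\nu}$, where*
$$F\ge1,\qquad1\le\nu\le1+\beta,\qquad f(t_*)\le t_*^{-\beta/4}.$$
*For $t\ge t_*$, let $X(t)\subset\mathbb R^d$ be nonempty closed convex sets, nondecreasing in $t$. Let $y_i(t)\in\mathbb R^d$ be locally Lipschitz, and put*
$$R(t)=\min_{z\in X(t)}\max_i\|y_i(t)-z\|.$$
*Suppose that:*

*(H1) $R(t_*)\le\Lambda$, and $\operatorname{dist}(y_1,X)\le\Lambda\max_{j\in S}\|y_1-y_j\|$ for all $t\ge t_*$.*

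*(H2) $\|\dot y_i\|\le\Lambda\gamma(R+f)^\beta$ almost everywhere.*

*(H3) There are $\lambda_i(t)\in[1/\Lambda,\Lambda]$ such that, for almost every $t$ and all $z\in X(t)$,*
$$\langle y_i-z,\dot y_i\rangle\le-\gamma\lambda_i\big\langle y_i-z,\lfloor(\mathcal Ly)_i\rceil^\beta\big\rangle+\Lambda\gamma f^\beta\big(\max_j\|y_j-z\|+f\big).$$

*Then $R(t)\le Kf(t)$ for all $t\ge t_*^{1+\beta/4}$.*

*Proof.* The conditions on $f$ give, for $t\ge t_*$,
$$\gamma\le f^{1-\beta},\qquad t^{-1-\beta}\le f\le t^{-\beta/4}. \tag{5}$$

*Step 1: one contraction.* We claim that the following holds for all sufficiently small $\epsilon>0$, with a threshold depending only on the listed parameters. Let $t_a\ge t_*$ and $\bar R\ge\max\{R(t_a),f(t_a)/\epsilon\}$, and define $t_b$ by $\int_{t_a}^{t_b}\gamma=\bar R^{1-\beta}$. Then
$$R\le2\bar R\ \text{ on }[t_a,t_b],\qquad R(t_b)\le(1-\epsilon)\bar R. \tag{6}$$

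Use the time $s=\bar R^{\beta-1}\int_{t_a}^t\gamma\in[0,1]$. Take $t'\in[t_a,t_b]$ and a minimizer $z$ for $R(t')$. Put $Y_i=(y_i-z)/\bar R$ and $M=\max_i\|Y_i\|$. For $t\ge t'$ we have $z\in X(t)$, so $R/\bar R\le M$, and (H3) gives
$$\frac{d}{ds}\frac{\|Y_i\|^2}{2}\le-\lambda_i\big\langle Y_i,\lfloor(\mathcal LY)_i\rceil^\beta\big\rangle+\Lambda\epsilon^\beta(M+1). \tag{7}$$
The inner product is nonnegative when $\|Y_i\|=M$. Hence $d(1+M^2)/ds\le4\Lambda\epsilon^\beta(1+M^2)$ almost everywhere, and
$$1+\frac{R(t)^2}{\bar R^2}\le1+M^2\le e^{4\Lambda\epsilon^\beta}\Big(1+\frac{R(t')^2}{\bar R^2}\Big),\qquad t'\le t\le t_b. \tag{8}$$
Taking $t'=t_a$ proves the first part of (6).

Suppose the second part fails along a sequence of instances with $\epsilon\to0$. We may assume that $S$ is the same in all of them. By (8), $R/\bar R\to1$ uniformly on the interval.

From now on let $z$ be a minimizer at $t_a$. Then $M\to1$ uniformly, and (H2) gives $\|dY_i/ds\|\le3\Lambda$. A subsequence therefore converges uniformly to Lipschitz functions $Y_i^\infty$ with $\max_i\|Y_i^\infty(s)\|\equiv1$.

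Choose $s_0\in(0,1)$ at which all $Y_i^\infty$ are differentiable. Let $\zeta$ be any unit vector among the points $Y_i^\infty(s_0)$, and put $Z=\{i:Y_i^\infty(s_0)=\zeta\}$. We show that $S\subset Z$.

Suppose not. For $j\notin Z$ we have $\langle\zeta,\zeta-Y_j^\infty(s_0)\rangle\ge c>0$, because $Y_j^\infty(s_0)$ is a point of the unit ball other than $\zeta$. The vectors
$$\xi_i=\sum_{j\notin Z}a_{ij}\big(\zeta-Y_j^\infty(s_0)\big),\qquad i\in Z,$$
have norm at most $2n\bar a$. Thus $\langle\zeta,\lfloor\xi_i\rceil^\beta\rangle\ge c\sum_{j\notin Z}a_{ij}$.

Fix a small $\delta>0$. Far enough along the sequence, $Y_i=\zeta+O(\delta)$ and $(\mathcal LY)_i=\xi_i+O(\delta)$ on $[s_0,s_0+\delta]$ for $i\in Z$. By (1) and (7),
$$\frac d{ds}\sum_{i\in Z}\|Y_i\|^2\le-c\,a_Z+C\delta^\beta+o(1),$$
with $c$ and $C$ independent of $\delta$.

By (5), a time window of length $T$ has $s$-length at most $T\epsilon^{1-\beta}$, which tends to zero. The ratio $\gamma(t+T)/\gamma(t)$ is bounded below for $t\ge3$. So (2) shows that the $s$-average of $a_Z$ on every such window is bounded below by a positive constant. Integrating and passing to the limit gives
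$$\sum_{i\in Z}\|Y_i^\infty(s_0+\delta)\|^2-\sum_{i\in Z}\|Y_i^\infty(s_0)\|^2\le-c\delta+C\delta^{1+\beta}.$$
The sum thus has a negative derivative at $s_0$. This is impossible, since it attains its maximum $|Z|$ at that interior point. Hence $S\subset Z$.

It follows that $\zeta=Y_1^\infty(s_0)$ is the only unit vector among the points $Y_i^\infty(s_0)$, and that all nodes of $S$ sit at $\zeta$. Let $t'$ be the time corresponding to $s_0$. By (H1), there are $z'\in X(t')$ with $(z'-z)/\bar R\to\zeta$. Since $z+\delta(z'-z)\in X(t')$, we get for small $\delta>0$
$$\limsup R(t')/\bar R\le\max_i\|Y_i^\infty(s_0)-\delta\zeta\|<1.$$
This contradicts $R/\bar R\to1$ and proves (6). Fix an $\epsilon\in(0,1)$ for which (6) holds.

*Step 2: iteration.* Starting at $t_a$, apply (6) on consecutive intervals with
$$\bar R_l=\max\{(1-\epsilon)^lR(t_a),\,f(t_a)/\epsilon\},\qquad l=0,1,\dots.$$
These intervals cover $[t_a,\infty)$. On those with $\bar R_l>f(t_a)/\epsilon$, the integrals of $\gamma$ form a geometric series. Hence there is a constant $K_1$ such that
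$$R(t)\le2f(t_a)/\epsilon\quad\text{whenever}\quad\int_{t_a}^t\gamma\ge K_1R(t_a)^{1-\beta}. \tag{9}$$

*Step 3: following the level $f$.* Put $\vartheta_l=2^{l-1}t_*^{1+\beta/4}$. The integral $\int_{t_*}^{\vartheta_0}\gamma=2\sqrt{\ln\vartheta_0}-2\sqrt{\ln t_*}$ tends to infinity with $t_*$. For large $K$, (9) and (5) therefore give
$$R(\vartheta_l)\le(2/\epsilon)\vartheta_l^{-\beta/8} \tag{10}$$
for $l=0$.

Suppose (10) holds for some $l$. For large $K$, uniformly in $l$,
$$\int_{\vartheta_l}^{\vartheta_{l+1}}\gamma\ge\frac{\ln2}{\sqrt{\ln\vartheta_{l+1}}}\ge K_1R(\vartheta_l)^{1-\beta}.$$
So $R(t)\le2f(\vartheta_l)/\epsilon$ for $t\ge\vartheta_{l+1}$. By (5), this implies (10) for $l+1$. It also gives $R(t)\le32f(t)/\epsilon$ on $[\vartheta_{l+1},\vartheta_{l+2}]$. Induction completes the proof. ∎

## 3. Controller design and main results

### 3.1 Convex velocity constraints

Let $V_i$ be convex. Agent $i$ chooses $m_i,k_i>0$ such that
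$$V_i\text{ contains a ball of radius }m_i,\qquad k_i\operatorname{diam}V_i<\alpha_i. \tag{11}$$
It keeps a slowly shrinking margin from the boundary of $V_i$:
$$\kappa_i(t)=\frac{m_i}{\sqrt{\ln\theta_i(t)}},\qquad W_i(t)=\{w:B(w,\kappa_i(t))\subset V_i\}.$$
The sets $W_i(t)$ are nonempty, compact and convex, and they grow continuously with $t$. The controller is
$$
\begin{aligned}
p_i&=\frac{\kappa_i}{\theta_i}\,\frac{\eta_i}{\max\{1,\ \theta_i^\beta\|\eta_i\|^{1-\beta},\ \|\eta_i\|\}},\\
\dot w_i&=P_{W_i(t)}(w_i-p_i)-w_i,\\
\dot r_i&=k_i(w_i+\theta_i\dot w_i-r_i),\\
u_i&\in-\bar u_i\,\mathrm{Sgn}(v_i-r_i).
\end{aligned}\tag{12}
$$
Here $w_i$ estimates the common velocity and $r_i$ is the reference velocity.

The controller starts at a time $t_0$ with $w_i(t_0)\in W_i(t_0)$ and $r_i(t_0)=v_i(t_0)\in V_i$. Normally $t_0=0$. Section 3.2 also needs $t_0>0$, in which case the earlier motion is any motion with speeds at most $\bar v$.

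**Proposition 1.** *Under Assumption 1, the closed loop (3), (11), (12) has a unique global solution, and (4) holds for $t\ge t_0$. Moreover, $w_i(t)\in W_i(t)$, $v_i=r_i$, $\|\dot w_i\|\le\|p_i\|$, and*
$$x_i+v_i/k_i-\theta_iw_i\quad\text{is constant}. \tag{13}$$

*Proof.* By variation of constants, $w_i(t)$ is a convex average of $w_i(t_0)$ and of points of $W_i(t')$, $t'\le t$. So it lies in $W_i(t)$. The projection is nonexpansive, whence $\|\dot w_i\|\le\|p_i\|\le\kappa_i/\theta_i$.

It follows that $w_i+\theta_i\dot w_i\in V_i$. The same averaging argument gives $r_i\in V_i$, so $\|\dot r_i\|<\alpha_i$ by (11). Therefore
$$\frac{d}{dt}\frac{\|v_i-r_i\|^2}{2}\le-(\alpha_i-\|\dot r_i\|)\|v_i-r_i\|\le0,$$
and $v_i\equiv r_i$. Differentiation now gives (13).

With $v_i=r_i$, the equations for $(x,w,r)$ are measurable in time and Lipschitz in the current and delayed states. Picard iteration gives a unique global solution. It is realized by the input $u_i=(\dot r_i-\tau_i)/b_i$, whose norm is at most $\bar u_i$. ∎

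**Theorem 1.** *Let Assumptions 1–2 hold and let every $V_i$ be convex.*

*(i) If $\bigcap_i\operatorname{int}V_i=\emptyset$, there are initial positions from which no inputs respecting (4) achieve consensus.*

*(ii) Suppose $\bigcap_iV_i$ contains a ball $B(v^\circ,\varrho)$ with $\varrho>0$. Let all agents run (11)–(12) from time $t_0$ on, and let*
$$D\ge\max\{1,\ t_0,\ \max_{i,j}\|x_i(t_0)-x_j(t_0)\|\}.$$
*Then there is $v^*\in\bigcap_i\operatorname{int}V_i$ such that, for all $i,j$ and all $t\ge D^{1+3\beta}$,*
$$\|x_i(t)-x_j(t)\|+\|v_i(t)-v^*\|\le C(D/t)^\beta. \tag{14}$$
*The constant $C$ depends only on $n,d,\beta,\bar a,\mu,T,\bar h,\bar v,\varrho$, the numbers $k_i$ and $\theta_i(0)$, and a positive lower bound for the $m_i$.*

*Proof.* (i) The open convex set $\prod_i\operatorname{int}V_i$ misses the diagonal subspace of $\mathbb R^{nd}$. By separation, there are $\pi_i$, not all zero, with $\sum_i\pi_i=0$ and $\sum_i\langle\pi_i,v_i\rangle\ge0$ on $\prod_iV_i$. Take $x_i(0)=\pi_i$. Every admissible motion satisfies
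$$\sum_i\langle\pi_i,x_i(t)-x_1(t)\rangle\ge\sum_i\|\pi_i\|^2>0,$$
so consensus fails.

(ii) All constants below have the stated dependence. We may assume that $D$ exceeds any such constant, since this only changes $C$ in (14). Translate so that $x_1(t_0)=0$, and put $e_i=x_i-tw_i$. By (13),
$$e_i=\text{const}+\theta_i(0)w_i-v_i/k_i,\qquad\|e_i(t)\|\le CD. \tag{15}$$

We first estimate $p_i$. For $t\ge D$ we have $\|\eta_i\|\le Ct$, $t\le\theta_i\le Ct$ and $c\gamma\le\kappa_i/\theta_i\le C\gamma$. If the entry $1$ is deleted from the maximum in (12), the second factor of $p_i$ becomes
$$\min\{1,(\theta_i/\|\eta_i\|)^\beta\}\,\lfloor\eta_i/\theta_i\rceil^\beta.$$
The deletion matters only when $\|\eta_i\|<\theta_i^{-\beta/(1-\beta)}$. It then changes the factor by at most $\theta_i^{-\beta/(1-\beta)}\le t^{-\beta(1+\beta)}$.

Together with (1), this gives the following for any $y$ and any $f\ge t^{-1-\beta}$:
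$$\frac{\eta_i}t=(\mathcal Ly)_i+O(f)\quad\Longrightarrow\quad p_i=\gamma\lambda_i\lfloor(\mathcal Ly)_i\rceil^\beta+O(\gamma f^\beta), \tag{16}$$
where $c\le\lambda_i(t)\le C$.

*Step 1: the estimates agree.* We apply Lemma 1 with
$$y=w,\qquad X(t)=\bigcap_iW_i(t),\qquad f=D/t,\qquad t_*=D^{1+\beta},$$
and with $S$ the set of all nodes. Note that $f(t_*)=D^{-\beta}\le t_*^{-\beta/4}$.

Since $D$ is large, $X(t)$ contains $B(v^\circ,\varrho/2)$, and $R\le2\bar v$. For (H1) we use a standard interior-point bound (see [8]). Let $\Delta=\max_j\|w_1-w_j\|$. If $\Delta=0$, then $w_1\in X$. Otherwise, for every $j$,
$$\frac{\varrho w_1+2\Delta v^\circ}{\varrho+2\Delta}=\frac{\varrho}{\varrho+2\Delta}\,w_j+\frac{2\Delta}{\varrho+2\Delta}\Big(v^\circ+\frac{\varrho}{2\Delta}(w_1-w_j)\Big)\in W_j.$$
Thus $\operatorname{dist}(w_1,X)\le4\bar v\Delta/\varrho$, which is (H1).

A delay changes a relative position by at most $2\bar v\bar h$. So (15) gives $\eta_i/t=(\mathcal Lw)_i+O(f)$, and (16) applies. In particular,
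$$\|\dot w_i\|\le\|p_i\|\le C\gamma(R+f)^\beta, \tag{17}$$
which is (H2).

For $z\in X(t)$, nonexpansiveness of the projection gives
$$2\langle w_i-z,\dot w_i\rangle\le\|w_i+\dot w_i-z\|^2-\|w_i-z\|^2\le-2\langle w_i-z,p_i\rangle+\|p_i\|^2.$$
By (5), $\gamma\le f^\beta(R+f)^{1-2\beta}$. Hence (17) yields $\|p_i\|^2\le C\gamma f^\beta(R+f)$. Since $R\le\max_j\|w_j-z\|$, (16) now gives (H3).

Lemma 1 shows that $R(t)\le CD/t$ for $t\ge T_1:=D^{1+3\beta/2}$.

*Step 2: the projections become inactive.* For $t\ge T_1$, (17) gives $\|\dot w_i\|\le\|p_i\|\le Ct^{-1}(D/t)^\beta$. So the $w_i$ converge to a common limit $v^*$, and
$$\|w_i-v^*\|+\theta_i\|\dot w_i\|\le C(D/t)^\beta. \tag{18}$$
Let $T_2=D^{1+2\beta}$. Apply variation of constants to the equation for $r_i$ on $[t/2,t]$. For $t\ge T_2/2\ge2T_1$, this gives
$$\|v_i(t)-v^*\|\le Ce^{-k_it/2}+C(D/t)^\beta\le C(D/t)^\beta. \tag{19}$$

For $t\ge T_2$ we also have
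$$\|w_i(t)-p_i(t)-w_i(T_1)\|\le CD^{-3\beta^2/2}<\frac{c}{\sqrt{\ln D}}\le\kappa_i(T_1)-\kappa_i(t).$$
Because $B(w_i(T_1),\kappa_i(T_1))\subset V_i$, it follows that $w_i(t)-p_i(t)\in W_i(t)$. Thus $\dot w_i=-p_i$ for $t\ge T_2$. Letting $t\to\infty$ in the same estimate shows that $v^*\in\operatorname{int}V_i$.

*Step 3: the positions agree.* By (15), (18) and (19), $e_i$ has a limit $e_i^*$, with $\|e_i^*\|\le CD$ and $\|e_i-e_i^*\|\le C(D/t)^\beta$ for $t\ge T_2$. We apply Lemma 1 again, now with
$$y_i=w_i+e_i^*/t,\qquad X=\mathbb R^d,\qquad f=D^\beta t^{-1-\beta},\qquad t_*=T_2.$$
The conditions on $f$ and (H1) are immediate.

We have $x_i/t=y_i+O(f)$. By (19), a delay changes a relative position by $O(tf)$. So (16) applies to this $y$ as well.

Next, $\dot y_i=-p_i-e_i^*/t^2$. The bound $D/t^2\le\gamma f^\beta$ is equivalent to
$$D^{1-\beta^2}\sqrt{\ln t}\le t^{1-\beta-\beta^2}.$$
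It holds for $t\ge T_2$ and large $D$, because
$$(1+2\beta)(1-\beta-\beta^2)-(1-\beta^2)=\beta(1-2\beta-2\beta^2)>0.$$
Hence $\dot y_i=-\gamma\lambda_i\lfloor(\mathcal Ly)_i\rceil^\beta+O(\gamma f^\beta)$, which implies (H2) and (H3).

Since $T_2^{1+\beta/4}\le D^{1+3\beta}$, Lemma 1 gives $\|x_i-x_j\|\le Ctf=C(D/t)^\beta$ for $t\ge D^{1+3\beta}$. Together with (19), this is (14). ∎

**Remark 1.** Let $t_0=0$ and let $D\ge1$ be the initial spread. By (14), any fixed accuracy $\varepsilon$ is reached and kept after time $O(D^{1+3\beta})$. The speed limit forces every controller to take at least $(D-\varepsilon)/(2\bar v)$. Choosing $\beta$ small therefore brings the exponent of $D$ arbitrarily close to the optimum, at the price of a slower final decay.

### 3.2 Nonconvex velocity constraints

We now replace convexity by a condition that lets an agent move between its admissible velocities.

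**Assumption 3.** For each $i$ there is $L_i$ such that any two points of $V_i$ are joined by a path in $V_i$ of length at most $L_i$.

This covers annuli, compact star-shaped sets, and connected finite unions of convex bodies. Each agent selects its paths by a fixed Borel rule. Such a rule exists by the Kuratowski–Ryll-Nardzewski selection theorem, since the $L_i$-Lipschitz maps $[0,1]\to V_i$ form a compact set.

Agent $i$ draws closed balls $B_i^0,B_i^1,\dots$, independently across draws and agents. The center $o$ is uniform in $\operatorname{int}V_i$, and the radius is uniform in $(0,\operatorname{dist}(o,\partial V_i))$. The weights and delays are fixed functions of time and do not depend on the draws. The agent fixes $k_i$ with $k_i\operatorname{diam}V_i<\alpha_i$, starts with $r_i(0)=v_i(0)$, and always uses the input law in (12).

To *adopt* a ball, the agent moves $r_i$ to its center along the selected path at speed $\alpha_i/2$. It then sets $w_i$ equal to the center and runs (12), with $V_i$ replaced by the ball and $m_i$ equal to its radius. The clock is not reset.

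Put $\Theta_\ell=2^{3^\ell}$, so that $\Theta_{\ell+1}=\Theta_\ell^3$. The protocol is as follows.

- At time $0$, adopt $B_i^0$.
- In round $\ell\ge1$, observe $\eta_i$ while $\theta_i\in[\Theta_\ell/4,\Theta_\ell/2]$. The test *fails* if $\|\eta_i\|>1$ on a set of positive measure. Rounds with $\Theta_\ell/4<\theta_i(0)$ are skipped.
- When $\theta_i=\Theta_\ell$, adopt $B_i^\ell$ if the test failed, abandoning any unfinished transfer. Otherwise change nothing.

**Theorem 2.** *Let Assumptions 1–3 hold. The protocol always respects (4).*

*(i) If $\bigcap_iV_i=\emptyset$, no inputs respecting (4) achieve consensus from any initial state.*

*(ii) If $\bigcap_i\operatorname{int}V_i\ne\emptyset$, then from every initial state the following holds almost surely. Only finitely many balls are adopted, and there is $v^*\in\bigcap_i\operatorname{int}V_i$ with*
$$\|x_i(t)-x_j(t)\|+\|v_i(t)-v^*\|=O(t^{-\beta})\quad\text{for all }i,j.$$

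*Proof.* During transfers, $r_i\in V_i$ and $\|\dot r_i\|<\alpha_i$. The argument of Proposition 1 therefore gives $v_i=r_i\in V_i$ at all times.

(i) Accelerations are bounded, so consensus implies $v_i-v_j\to0$ by Barbalat's lemma. Any limit point of $v_1$ then lies in every $V_i$.

(ii) Let $Q_i^\ell$ be the ball held by agent $i$ after round $\ell$. Let $U_\ell$ be the set of agents whose test fails in round $\ell$. Let $\mathcal F_\ell$ be generated by the draws with index at most $\ell$. Below, $\ell$ exceeds a deterministic threshold, and all $o(1)$ terms are deterministic.

For such $\ell$, the transfers of round $\ell$ end by time $2\Theta_\ell$. All tests of round $\ell+1$ take place in $[\Theta_{\ell+1}/5,\Theta_{\ell+1}/2]$, before any adoption of that round. Thus $Q_i^\ell$ and $U_{\ell+1}$ are $\mathcal F_\ell$-measurable.

Put $t_\ell=\Theta_{\ell+1}/3$ and $\xi_i^\ell=x_i(t_\ell)/t_\ell$. The window $[t_\ell,t_\ell+T]$ lies in every agent's test period for round $\ell+1$.

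*Step 1: three deterministic facts.*

(a) $\operatorname{dist}(\xi_i^\ell,Q_i^\ell)=o(1)$. Indeed, $v_i$ lies in the convex set $Q_i^\ell$ on $[2\Theta_\ell,t_\ell]$, and $\Theta_\ell/t_\ell\to0$.

(b) If $A$ is a nonempty set of agents containing $U_{\ell+1}$, then every $\xi_i^\ell$ is within $o(1)$ of the convex hull of $\{\xi_j^\ell:j\in A\}$.

To see this, fix a unit vector $\zeta$ and put
$$g_i=\max_j\langle\zeta,x_j(t_\ell)\rangle-\langle\zeta,x_i(t_\ell)\rangle\ge0,\qquad\hat a_{ij}=\int_{t_\ell}^{t_\ell+T}a_{ij}.$$
For $i\notin A$ we have $\|\eta_i\|\le1$ almost everywhere on the window. Speeds and delays are bounded, so integrating $\langle\zeta,\eta_i\rangle$ gives $\sum_j\hat a_{ij}(g_j-g_i)\le C$. Consequently $\mu g_j\le n\bar aTg_i+C$ for every edge $(j,i)$ of $\mathcal G(t_\ell)$ with $i\notin A$.

Take a simple path from $A$ to a node with $g_i=0$, and follow it backward until it first meets $A$. This gives $\min_{j\in A}g_j\le C$, with $C$ independent of $\zeta$. So every $x_i(t_\ell)$ is within $C$ of the convex hull of $\{x_j(t_\ell):j\in A\}$. Dividing by $t_\ell$ proves (b).

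(c) Fix $\varrho>0$. If $\ell$ is large, depending on $\varrho$, and $\bigcap_iQ_i^\ell$ contains a ball of radius $\varrho$, then no later test fails.

Indeed, apply Theorem 1 to the continuation of the motion without further adoptions. Take $t_0=2\Theta_\ell$ and $D=C\Theta_\ell$. The constant in (14) is uniform, because $m_i\ge\varrho$. Since $D^{1+3\beta}\le D^2=o(\Theta_{\ell+1})$, we obtain $\|\eta_i(t)\|\le1$ for $t\ge\Theta_{\ell+1}/5$. By causality, this continuation is the actual motion.

*Step 2: a target that avoids the current boundaries.* Fix a ball $B_*$ whose concentric ball of twice the radius lies in $\bigcap_i\operatorname{int}V_i$. For $\varrho\le1$, the $4\varrho$-neighborhood of a sphere of radius at most $\bar v$ has volume at most $C\varrho$. So we can fix a deterministic $\varrho>0$, at most a quarter of the radius of $B_*$, with the following property. For any $n$ such spheres, some $v^\circ\in\operatorname{int}B_*$ is at distance greater than $4\varrho$ from all of them.

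Choose such a $v^\circ$ for the spheres $\partial Q_i^\ell$. Taking the first suitable point of a fixed dense sequence makes it $\mathcal F_\ell$-measurable. Each $Q_i^\ell$ then either contains $B(v^\circ,4\varrho)$ or is disjoint from it.

Call a ball *small* if it contains $B(v^\circ,\varrho)$ and is contained in $B(v^\circ,2\varrho)$. A draw is small if its center is within $\varrho/4$ of $v^\circ$ and its radius lies in $[5\varrho/4,7\varrho/4]$. This has probability at least some $p_0>0$ that does not depend on $v^\circ$. Conditionally on $\mathcal F_\ell$, all $n^2$ draws with indices $\ell+1,\dots,\ell+n$ are therefore small with probability at least $p_0^{n^2}$.

*Step 3: the adoptions stop.* Suppose that $U_{\ell+1}\ne\emptyset$ and that those draws are all small. The sets $A_l=U_{\ell+1}\cup\dots\cup U_{\ell+l}$ are nonempty and nondecreasing. Hence $U_{\ell+l+1}\subset A_l$ for some $l\le n$.

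After round $\ell+l$, the agents in $A_l$ hold small balls, and each other agent still holds $Q_i^\ell$. By (a) and (b), every $\xi_i^{\ell+l}$ is within $2\varrho+o(1)$ of $v^\circ$. By (a) again, every ball held meets $B(v^\circ,4\varrho)$.

The balls held by agents outside $A_l$ must then contain $B(v^\circ,4\varrho)$, by Step 2. So all $n$ balls contain $B(v^\circ,\varrho)$. By (c), no later test fails.

Let $E$ be the event that only finitely many tests fail. We have shown that, for all large $\ell$,
$$\mathbb P(E\mid\mathcal F_\ell)\ge p_0^{n^2}\quad\text{on }\{U_{\ell+1}\ne\emptyset\}.$$
Outside $E$, this inequality holds for infinitely many $\ell$. Lévy's zero–one law gives $\mathbb P(E\mid\mathcal F_\ell)\to0$ almost surely outside $E$. Hence $\mathbb P(E)=1$.

*Step 4: convergence.* On $E$, let $Q_i$ be the final balls. By (a), and by (b) with $A=\{1\}$, the points $\xi_1^\ell$ approach every $Q_i$. Thus $\bigcap_iQ_i\ne\emptyset$.

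Almost surely, every finite family of drawn balls that has a common point also has a common interior point. This follows by induction on the size of the family. A further ball can meet a given convex body without meeting its interior only if its radius equals the distance from its center to that body, which has probability zero. There are only countably many finite families.

So $\bigcap_i\operatorname{int}Q_i\ne\emptyset$ almost surely. Theorem 1, applied after the last transfer, completes the proof. ∎

The controllers use no common compass, as Section 4 explains. In that setting randomization is necessary, by a symmetry argument of the kind familiar for anonymous robots [19].

**Proposition 2.** *Consider two planar agents with $b_i=1$, $\tau_i=0$, $a_{12}=a_{21}=1$, equal clocks and no delays. Let $V_1=V_2=\{v:1\le\|v\|\le2\}$. Suppose both run the same deterministic controller, each in its own coordinate frame, and that the closed loop has unique solutions and respects (4). Then consensus fails for some frames and initial states.*

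*Proof.* Let the frames differ by a half-turn, and take $x_2(0)=-x_1(0)$ and $v_2(0)=-v_1(0)$. The closed loop is invariant under exchanging the agents and changing all signs. By uniqueness, $v_2=-v_1$ for all time, so $\|v_1-v_2\|\ge2$. Barbalat's lemma rules out consensus. ∎

### 3.3 Extension to general directed graphs

Without strong connectivity, some agents never sense the others. A common admissible velocity is then not enough.

**Proposition 3.** *Fix a time-invariant graph that is not strongly connected. Consider any rule, possibly randomized, that assigns each agent a controller based on its own data and on the graph. Assume the closed loop is well posed and respects (4). Then there are balls $V_i$ with a common interior point, and initial states, for which consensus fails with probability at least $1/2$.*

*Proof.* There is a nonempty proper set $S$ of nodes with no incoming edges. Pick $i\in S$ and $j\notin S$. Give every agent other than $j$ the unit ball. Give $j$ one of two disjoint closed balls inside the unit ball.

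The motion of $S$ has the same law in both cases. Consensus requires $\operatorname{dist}(x_i(t)/t,V_j)\to0$. The two events defined by this condition are disjoint, so one of them has probability at most $1/2$. ∎

The following condition removes the obstruction.

**Theorem 3.** *Let Assumption 1 hold and let every $V_i$ be convex. Suppose there is a nonempty set $S$ of roots such that $a_{ij}\equiv0$ for $i\in S$ and $j\notin S$, and*
$$\emptyset\ne\bigcap_{i\in S}\operatorname{int}V_i\subset V_j\quad\text{for every }j.$$
*Then (11)–(12) respects (4), and there is $v^*\in\bigcap_{i=1}^n\operatorname{int}V_i$ with $\|x_i-x_j\|+\|v_i-v^*\|=O(t^{-\beta})$ for all $i,j$.*

*Proof.* Relabel so that $1\in S$. The agents in $S$ form a closed system satisfying Assumption 2. By the proof of Theorem 1, $w_1(t)$ converges to some $v^*\in\bigcap_{i\in S}\operatorname{int}V_i$. This open set lies in each $V_j$, so $v^*\in\operatorname{int}V_j$.

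Since $\kappa_j\to0$, we can choose $D$ so large that $w_1(t)\in\bigcap_{j=1}^nW_j(t)$ for all $t\ge D$. Now repeat the proof of Theorem 1(ii) for all $n$ agents, using this $S$ in Lemma 1. In that proof, the fact that all nodes are roots was needed only for the distance bound in (H1) in Step 1. Here that distance is zero. ∎

**Remark 2.** The hypothesis on the sets holds whenever all $V_i$ coincide. In particular, Theorem 3 covers the setting of [6], with one common interval and a fixed graph containing a spanning tree. In that setting the controller of [6] has the advantages of constant gains and a prescribed final velocity.

## 4. Application to platoons and fixed-wing aircraft

Suppose that $\dot x_i=v_i+\omega_i$, where $\omega_i$ is an unknown constant wind or velocity-sensor bias. The agent measures $v_i$, and the constraint is still $v_i\in V_i$.

The equations (12) are unchanged if $v_i,r_i,w_i$ and $V_i$ are all translated by $\omega_i$. They also commute with rotations. The same is true of the draws and tests in Section 3.2, and the choice of path rule is arbitrary. Hence each agent may work in its own fixed frame, and Theorems 1–3 hold for the ground velocities with $V_i$ replaced by $V_i+\omega_i$.

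For a platoon, let $x_i$ be the position of vehicle $i$ minus its desired offset, and let $V_i=[\underline s_i,\bar s_i]$ with $\underline s_i<\bar s_i$. Under Assumptions 1–2 and without biases, Theorem 1 shows that the desired spacing can be attained from all initial states if and only if
$$\max_i\underline s_i<\min_i\bar s_i. \tag{20}$$
When (20) holds, the controller (12) attains it.

For planar point-mass aircraft in a common unknown constant wind, let $V_i=\{v:0<\underline s_i\le\|v\|\le\bar s_i\}$. Under Assumptions 1–2 and (20), Theorem 2 gives almost sure convergence to a formation in straight flight, with every airspeed within its limits at all times. Neither a heading nor a speed is agreed in advance. If the inequality in (20) is strictly reversed, no controller achieves the formation. Collision avoidance is not addressed in either example.

## 5. Conclusion

On uniformly jointly strongly connected graphs, agents that sense only their own velocities and relative positions can find a velocity admissible for all of them and reach consensus. For convex velocity sets they can do so whenever a centralized controller can succeed from all initial states. For nonconvex sets satisfying Assumption 3, they can do so almost surely whenever the interiors have a common point.

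The designs use vanishing gains and clocks that run at the same rate. The constant in (14) comes from a compactness argument and is not explicit, and we give no useful bound on the duration of the random search. Faster time-invariant designs, and nonconvex sets that merely touch, remain open.
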